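# Minimax Parallelism Testing over Arbitrary Classes: A Nearly Sharp Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether two trends are parallel can be decided at the minimax rate by a Wald type test when their difference lies in a Sobolev ellipsoid. The matching lower bound comes from the Bernstein width. Outside ellipsoids, both bounds can be wrong by a polynomial factor. In this paper, we prove a geometric lower bound that is nearly sharp for every compact set of alternatives, with no assumption of convexity, symmetry or smoothness. We work in the Gaussian sequence model with known variance, which covers the parallelism test on a common fixed design. Suppose that the alternatives have norm at most $R$ and that some test has total error at most $1/2$ at sample size $n$. We show that a Bonferroni combination of Wald tests on subspaces achieves the same at sample size $n\exp\{C\log^{4/5}(enR^2)\}$, where $C$ is an absolute constant. Consequently, one geometric quantity determines the exponent of the minimax distinguishable rate for every compact class. An example shows that the extra factor cannot be replaced by a constant. The main tool is a dimension-free inequality that controls every Hermite level above two of a convex function through its second level.

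**Keywords:** Bernstein width, convex function, distinguishable rate, minimax lower bound, parallelism test, signal detection, Wald test

## 1. Introduction

Comparing the shapes of two trends is a routine task in the analysis of case-control data. In time course expression studies, methylation studies and neuroimaging, one asks whether the two group curves differ by more than a constant. The anticipated difference is sometimes smooth. It may also be confined to an unknown region, to a few frequencies, or to one of many known patterns. Each kind of prior knowledge defines a class of alternatives, and each class has its own detection limit.

There is a large literature on such limits. Ingster and Suslina (2003), Lepski and Spokoiny (1999) and Baraud (2002) treated ellipsoids, $\ell_p$ bodies, Besov bodies and sparse vectors. Addario-Berry et al. (2010) studied combinatorial classes, and Wei et al. (2019) studied convex cones. Wei and Wainwright (2020) controlled the local testing radius in an ellipsoid by Kolmogorov and Bernstein widths. Neykov (2023b) showed that Kolmogorov widths determine the rate for quadratically convex orthosymmetric sets. For the parallelism problem, Xing et al. (2020) derived a lower bound from the Bernstein width. They matched it with a Wald type test and obtained the rate $n^{-2m/(4m+1)}$ for a Sobolev class of order $m$.

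However, these results use the special structure of the class. In estimation, metric entropy determines the minimax rate in great generality (Birgé, 1983; Yang and Barron, 1999; Neykov, 2023a). We know of no geometric quantity that has been shown to play this role in testing, even for symmetric convex classes. Le Cam's duality expresses the testing risk through a least favorable prior, but it does not say what an optimal test looks like. In particular, it leaves open whether statistics of degree three or higher can gain a power of the sample size over all combinations of Wald statistics.

In this article, we show that they cannot. We observe

$$X=\theta+n^{-1/2}\xi,\tag{1}$$

where $\theta$ belongs to $\ell_2$ or $\mathbb R^d$ and $\xi$ has independent standard normal coordinates. For a compact set $\Theta$ not containing the origin, we test

$$H_0:\theta=0\qquad\text{vs}\qquad H_1:\theta\in\Theta.\tag{2}$$

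In the parallelism problem, $\theta$ represents the nonparallel effect. Let $n^\dagger(\Theta)$ be the sample size needed to bring the sum of the two errors down to $1/2$.

A *library* is a finite or infinite sequence $V_1,V_2,\dots$ of finite-dimensional subspaces. Write $P_V$ for the orthogonal projection onto $V$, and define

$$\Gamma(\Theta)=\inf_{(V_i)}\ \sup_{\theta\in\Theta}\ \inf_i\ \frac{c_i}{\|P_{V_i}\theta\|^2},\qquad c_i=\sqrt{\ell_i\dim V_i}+\ell_i,\qquad \ell_i=1+\log i.\tag{3}$$

We call $\Gamma(\Theta)$ the *library complexity*. With $R=\max_\Theta\|\theta\|$ and $n^\dagger=n^\dagger(\Theta)$, we prove

$$\frac{n^\dagger}{32}\le\Gamma(\Theta)\le n^\dagger\exp\{C\log^{4/5}(en^\dagger R^2)\}.\tag{4}$$

The constant $C$ depends neither on $\Theta$ nor on the dimension.

The first inequality in (4) is the known guarantee for multiple chi-square tests (Spokoiny, 1996; Baraud, 2002; Baraud et al., 2003). Our contribution is the second, which is a lower bound for all tests. Libraries of subspaces also underlie the nonlinear Kolmogorov widths of Temlyakov (1998). Those widths ask a subspace to approximate $\theta$, whereas (3) only asks it to capture a detectable part of $\theta$.

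The proof rests on an inequality for convex functions of a Gaussian vector. It says that a convex function with substantial weight on low Hermite levels has substantial weight on the first two. It is modeled on the level inequalities for monotone Boolean functions of Talagrand (1996) and Benjamini et al. (1999). The analogy between monotonicity and convexity, with level two in place of level one, was developed by De et al. (2022).

The remaining sections are arranged as follows. Section 2 gives the background. Section 3 establishes the lower bound. Section 4 gives the Wald type test and the resulting characterization. Section 5 presents two examples, and Section 6 discusses the scope of the results. The proofs are in the Appendix.

## 2. Background

In this section, we relate the parallelism test to model (1) and recall two standard tools. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector, matrix or tensor, so it is the Frobenius norm for matrices. The letters $C,c$ denote positive absolute constants that may change between occurrences.

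### 2.1. Reduction of the Parallelism Test

Consider the model of Xing et al. (2020) on a fixed design,

$$Y_{ij}=f(x_i,z_j)+\epsilon_{ij},\qquad i=1,\dots,p,\quad j=1,\dots,s.$$

Half of the subjects have $z_j=0$ and half have $z_j=1$. The errors are independent $N(0,\sigma^2)$ with $\sigma$ known. In the ANOVA decomposition $f=f_{00}+f_{10}+f_{01}+f_{11}$, parallelism means $f_{11}=0$. The other components are unrestricted nuisance parameters.

Take half the difference of the two group means at each location, center it over the locations, and divide by $\sqrt p$. The result follows model (1) in dimension $p-1$ with $n=ps/\sigma^2$. Its mean $\theta$ is the centered version of $p^{-1/2}(f_{11}(x_i,1))_{i\le p}$, and its law is free of the nuisance parameters.

This statistic is also sufficient in the submodel where $f_{00}=f_{10}=0$ and $f_{01}$ makes the average group difference over the design zero. Hence, for alternatives specified through $\theta$, the minimax risk of the parallelism test equals that of (2). At a fixed design, increasing $n$ amounts to adding subjects. The infinite sequence version of (1) is the model in which Xing et al. (2020) derive their lower bound.

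### 2.2. Posterior Means and Covariances

Let $\theta\sim\pi$, where $\pi$ has finite support in $\mathbb R^d$. Let $Y_t=t\theta+B_t$, where $B$ is an independent Brownian motion. The log likelihood ratio against $\theta=0$ is the convex function

$$\varphi_t(y)=\log\int e^{\langle\theta,y\rangle-t\|\theta\|^2/2}\,\pi(d\theta).$$

The posterior mean is $m_t=\nabla\varphi_t(Y_t)$ and the posterior covariance is $\Sigma_t=\nabla^2\varphi_t(Y_t)$. Put $q(t)=\mathbb E\|m_t\|^2$. Let $D(t)=\mathbb E\varphi_t(Y_t)$ be the Kullback–Leibler divergence of the mixture from the null.

**Lemma 1** *The functions $D$ and $q$ are continuously differentiable, with $D(0)=0$, $D'(t)=q(t)/2$ and $q'(t)=\mathbb E\|\Sigma_t\|^2$. In particular, $q$ is nondecreasing and $D(t)\le tq(t)/2$.*

These identities are standard in Gaussian channels and stochastic localization (Guo et al., 2005; Eldan, 2013). They follow from the filtering equations $dm_t=\Sigma_t\,dW_t$ and $d\varphi_t(Y_t)=\langle m_t,dW_t\rangle+\frac12\|m_t\|^2dt$, where $W$ is the innovation Brownian motion.

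### 2.3. Hermite Expansion

Let $G$ be a standard Gaussian vector. If a smooth function $F$ and all its derivatives are bounded, Parseval's identity in the Hermite basis reads

$$\mathbb EF(G)^2=\sum_{r\ge0}\frac{\|\mathbb E\nabla^rF(G)\|^2}{r!}.\tag{5}$$

We refer to the $r$th term as level $r$.

## 3. Minimax Principle for an Arbitrary Class

For the problem (2), define

$$\mathrm{risk}_n(\Theta)=\inf_\phi\Big\{\mathbb E_0\phi+\sup_{\theta\in\Theta}\mathbb E_\theta(1-\phi)\Big\},\qquad n^\dagger(\Theta)=\inf\{n>0:\mathrm{risk}_n(\Theta)\le1/2\}.$$

The first infimum is over all randomized tests. The risk is nonincreasing in the real parameter $n$.

The Bernstein width argument inscribes a $k$-dimensional ball of radius $\delta$ in the class. It concludes that testing at distance $\delta$ requires $n\gtrsim\sqrt k/\delta^2$. A general class need not contain a large ball, so we argue in the opposite direction. We assume that a good test exists and extract subspaces from that fact.

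The first ingredient is the inequality for convex functions.

**Theorem 2 (Level inequality for convex functions)** *Let $f:\mathbb R^d\to\mathbb R$ be smooth and convex, with each derivative of positive order bounded. For every $r\ge2$,*

$$\|\mathbb E\nabla^rf(G)\|^2\le2^{r^4}\,\|\mathbb E\nabla^2f(G)\|\,\big(\mathbb E\|\nabla^2f(G)\|^2\big)^{1/2}.$$

Positivity of the Hessian is not enough for such a bound. The positive semidefinite matrix $GG^T/d$ is a quadratic polynomial with norm close to one, yet its mean has norm $d^{-1/2}$. Our proof also uses the symmetry of $\nabla^rf$, which lets us choose any two of its $r$ indices as the indices of the Hessian.

We apply Theorem 2 to the log likelihood ratio and obtain the next lemma.

**Lemma 3** *Let $\pi$ be a finitely supported prior on $\{\theta\in\mathbb R^d:\|\theta\|\le R\}$. Suppose that, in model (1), the mixture under $\pi$ is at total variation distance at least $1/2$ from the null. Then $nR^2\ge1$. Put $L=\log(enR^2)$ and $\lambda=n\exp(C_0L^{4/5})$, where $C_0$ is a sufficiently large absolute constant. There are a number $w\ge1$ and a symmetric matrix $\Delta$ such that*

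$$0\preceq\Delta\preceq I,\qquad\|\Delta\|^2\le w,\qquad\pi\{\lambda\,\theta^T\Delta\theta\ge w\}\ge e^{-w}.\tag{6}$$

Lemma 3 is itself a lower bound technique. To show that a prior cannot be detected, it suffices to bound the tails of its quadratic forms.

The idea of the proof is as follows. Since $q\le R^2$, a modest increase of $n$ leads to a sample size at which $q$ grows slowly. There the likelihood ratio has low effective Hermite degree on the log scale. By Theorem 2, two conditionally independent observations $Y,Y'$ of $\theta$ then give correlated posterior means or covariances. Slow growth also bounds the mutual information between $Y$ and $Y'$. Thus $Y'$ yields a quadratic form that is large at a posterior draw given $Y$, while carrying little information about that draw.

The next lemma passes from priors to a single library.

**Lemma 4** *Let $\Theta\subset\ell_2$ be compact, with $\max_\Theta\|\theta\|\le R$, and let $\lambda R^2\ge1$. Suppose that every finitely supported prior on $\Theta$ satisfies (6) for some $w\ge1$ and some $\Delta$ of finite rank. Then $\Gamma(\Theta)\le C\lambda\log^2(e\lambda R^2)$.*

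Combining the two lemmas gives the main result.

**Theorem 5 (Minimax lower bound)** *There is an absolute constant $C_1$ with the following property. Let $\Theta\subset\ell_2\setminus\{0\}$ be nonempty and compact, and let $R=\max_\Theta\|\theta\|$. If $\mathrm{risk}_n(\Theta)\le1/2$, then $nR^2\ge1$ and*

$$n\ge\Gamma(\Theta)\exp\{-C_1\log^{4/5}(enR^2)\}.$$

## 4. Wald Type Test

In this section, we recall the test associated with a library and deduce that it is nearly minimax for every compact class.

### 4.1. Wald Type Test over a Library

For a library $(V_i)$, define the rule

$$\phi_n=\mathbf 1\big\{\,n\|P_{V_i}X\|^2-\dim V_i>4c_i\ \text{ for some }i\,\big\}.\tag{7}$$

The following statement is a version of the bounds of Baraud (2002) and Baraud et al. (2003).

**Theorem 6** *The rule (7) has type I error at most $1/4$. Its type II error at $\theta$ is at most $1/4$ whenever $n\|P_{V_i}\theta\|^2\ge32c_i$ for some $i$. Hence $n^\dagger(\Theta)\le32\,\Gamma(\Theta)$.*

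Theorems 5 and 6 together give (4).

### 4.2. The Distinguishable Rate

Let $\mathcal E\subset\ell_2$ be a compact class with $R=\max_{\mathcal E}\|\theta\|>0$, and put $\mathcal E_\delta=\{\theta\in\mathcal E:\|\theta\|\ge\delta\}$. Define the minimax distinguishable rate and the library critical radius by

$$d_n^\dagger=\inf\{\delta>0:\mathrm{risk}_n(\mathcal E_\delta)\le1/2\},\qquad r_\Gamma(n)=\inf\{\delta>0:\Gamma(\mathcal E_\delta)\le n\}.$$

The empty set has risk and complexity zero.

**Corollary 7 [Arbitrary compact class]** *For $nR^2\ge1$,*

$$r_\Gamma\big(n\exp\{C_1\log^{4/5}(enR^2)\}\big)\le d_n^\dagger\le r_\Gamma(n/33).$$

*In particular, for any $\kappa\ge0$, we have $d_n^\dagger=n^{-\kappa+o(1)}$ if and only if $r_\Gamma(n)=n^{-\kappa+o(1)}$.*

An optimal Gaussian test may depend on fine features of the normal law. The next corollary shows that this dependence can be removed at a subpolynomial cost.

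**Corollary 8 [Non-Gaussian noise]** *Let $\Theta\subset\mathbb R^d\setminus\{0\}$ be nonempty and compact, with $R=\max_\Theta\|\theta\|$ and Gaussian risk $\mathrm{risk}_n(\Theta)\le1/2$. For every $b>0$ there is a constant $C_b$, depending only on $b$, such that the following holds. At sample size $C_bn\exp\{C_1\log^{4/5}(enR^2)\}$, one test has total error at most $1/2$ for all noise vectors $\xi$ with independent coordinates of mean zero, variance one and sub-Gaussian norm at most $b$.*

## 5. Examples

We illustrate the bounds on two elementary classes.

### 5.1. Comparison with the Bernstein Width

Suppose that there are $k$ regions with $k$ coordinates each. Consider the symmetric convex class

$$\mathcal E=\Big\{\theta\in\mathbb R^{k\times k}:\sum_{j=1}^k\max_i|\theta_{ji}|\le k^{-1/2}\Big\},\qquad\Theta=\mathcal E_{1/2}.$$

**Proposition 9** *As $k\to\infty$, we have $n^\dagger(\Theta)\asymp\Gamma(\Theta)\asymp\sqrt{k\log k}$. Every centered Euclidean ball of radius $1/2$ in $\mathcal E$ has dimension at most four. If (3) is restricted to a single subspace, its value is at least $k$.*

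Thus the Bernstein width certifies only a constant sample size here, and the bound from one Wald statistic on a subspace is polynomially too large. The library complexity has the correct order.

### 5.2. Necessity of an Unbounded Factor

Let $\Theta_d=\{\theta\in\mathbb R^d:|\theta_i|=i^{-1/4}\text{ for all }i\}$, so that $R^2\le2\sqrt d$.

**Proposition 10** *For all large $d$, we have $n^\dagger(\Theta_d)\le10/\sqrt{\log d}$ and $\Gamma(\Theta_d)\ge1/8$.*

Therefore the factor in (4) cannot be reduced below the order $\log^{1/2}(en^\dagger R^2)$.

## 6. Discussion

We have shown that the pairing of a geometric lower bound with a Wald type test extends from ellipsoids to every compact class, once a single subspace is replaced by a library. No other statistic improves the exponent of the distinguishable rate.

The result is not exact up to constants. With $L=\log(en^\dagger R^2)$, the best universal factor in (4) lies between $cL^{1/2}$ and $\exp(CL^{4/5})$, and we do not know whether it is polynomial in $L$. Our library is obtained by an existence argument and may be exponentially large, so we make no computational claim. The regression interpretation assumes known variance and a design common to the two groups.

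## Appendix A. Proof of Main Results

### A.1. Notation for Tensors

Let $E_1,\dots,E_r$ be finite-dimensional Euclidean spaces, and let $T\in E_1\otimes\cdots\otimes E_r$. For $A\subset\{1,\dots,r\}$, put $E_A=\bigotimes_{i\in A}E_i$.

We write $T_A$ for $T$ viewed as a matrix from $E_{A^c}$ to $E_A$, and $\|T\|_A$ for the operator norm of this matrix. Note that $\|T\|_A=\|T\|_{A^c}$. If $M$ is an operator on $E_A$, then $M\circ_AT$ is the tensor with $(M\circ_AT)_A=MT_A$.

A set *separates* $u$ and $v$ if it contains exactly one of them. A tensor $J$ is a *$(u,v)$-contraction* if $\|J\|_A\le1$ for every $A$ that separates $u$ and $v$. Finally, $\|M\|_{S_4}=\|M^TM\|^{1/2}$ is the Schatten 4-norm.

### A.2. Proof of Theorem 2

#### A.2.1. Some Auxiliary Lemmas

The first two lemmas adapt the uncrossing of minimum cuts (Gomory and Hu, 1961) to tensors. Lemma 12 is an analogue of the existence of a pendant pair, that is, two vertices whose minimum cut isolates one of them (Mader, 1972; Queyranne, 1998). Inequality (9) below takes the place of submodularity. It was suggested by the strong subadditivity of quantum entropy and its operator versions (Lieb and Ruskai, 1973; Lin et al., 2023).

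**Lemma 11** *Let $r\ge3$ and $\mathcal C=\{A:1\in A,\ 2\notin A\}$. For every tensor $T$ of order $r$, there are a $(1,2)$-contraction $J$ and operators $M_A,M_A'$ such that*

$$T=\sum_{A\in\mathcal C}T^A,\qquad T^A=M_A\circ_AJ=M_A'\circ_{A^c}J,$$

*with $\|M_A\|=\|M_A'\|$ and $\sum_A\|M_A\|\le2^{r^3/4}\|T\|$.*

**Proof** Put $\omega_A=2^{r|A|(r-|A|)/2}$. We have

$$|A\cap B|^2+|A\cup B|^2-|A|^2-|B|^2=2|A\setminus B|\,|B\setminus A|.$$

Hence, if neither of $A,B$ contains the other,

$$\omega_{A\cap B}\,\omega_{A\cup B}\le2^{-r}\omega_A\omega_B.\tag{8}$$

Let $Z$ maximize $\langle Z,T\rangle$ subject to $\|Z\|_A\le\omega_A$ for all $A\in\mathcal C$. The constraints are convex and the origin is strictly feasible. Therefore $T=\sum_AT^A$, where $T^A$ lies in the normal cone of the $A$th constraint at $Z$. This means that $\langle T^A,Z\rangle$ equals $\omega_A$ times the nuclear norm of $(T^A)_A$.

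Write the singular value decomposition $(T^A)_A=\sum_l\sigma_lx_ly_l^T$, with $\sigma_l>0$. Then $x_l^TZ_Ay_l=\omega_A$ for each $l$, which forces $Z_Ay_l=\omega_Ax_l$ and $Z_A^Tx_l=\omega_Ay_l$. The positive semidefinite matrices $U_A=\sum_l\sigma_lx_lx_l^T$ and $U_A'=\sum_l\sigma_ly_ly_l^T$ therefore satisfy

$$\omega_AT^A=U_A\circ_AZ=U_A'\circ_{A^c}Z,\qquad\|U_A\|=\|U_A'\|=\|T^A\|.$$

We next show that the terms $T^A$ cannot cancel. For $A,B\in\mathcal C$,

$$\omega_A\omega_B\langle T^A,T^B\rangle=\langle U_A\circ_AZ,\ U_B'\circ_{B^c}Z\rangle.$$

If $A\subset B$, the two positive semidefinite operators act on disjoint factors, so the right side is nonnegative. The case $B\subset A$ is symmetric.

Otherwise, let $\alpha,\beta,\gamma,\delta$ index the factors in $A\cap B$, $A\setminus B$, $B\setminus A$ and $(A\cup B)^c$, respectively. The right side equals

$$\sum_{\alpha',\beta',\beta,\beta'',\gamma,\delta''}\Big(\sum_\alpha U_A[\alpha\beta,\alpha'\beta']\,Z[\alpha\beta''\gamma\delta'']\Big)\Big(\sum_\delta U_B'[\beta\delta,\beta''\delta'']\,Z[\alpha'\beta'\gamma\delta]\Big).$$

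The first bracket defines an array of norm at most $\|U_A\|\,\|Z\|_{A\cap B}$. The second defines an array of norm at most $\|U_B'\|\,\|Z\|_{A\cup B}$. By the Cauchy–Schwarz inequality,

$$|\langle U_A\circ_AZ,\ U_B'\circ_{B^c}Z\rangle|\le\|U_A\|\,\|U_B'\|\,\|Z\|_{A\cap B}\,\|Z\|_{A\cup B}.\tag{9}$$

Both $A\cap B$ and $A\cup B$ belong to $\mathcal C$, so (8) gives $|\langle T^A,T^B\rangle|\le2^{-r}\|T^A\|\|T^B\|$. Since $|\mathcal C|=2^{r-2}$,

$$\|T\|^2\ge\sum_A\|T^A\|^2-2^{-r}\Big(\sum_A\|T^A\|\Big)^2\ge2^{-r}\Big(\sum_A\|T^A\|\Big)^2.$$

Finally, let $\omega=\max_A\omega_A\le2^{r^3/8}$. Take $J=Z/\omega$, $M_A=\omega U_A/\omega_A$ and $M_A'=\omega U_A'/\omega_A$. Then $\sum_A\|M_A\|\le2^{r^3/8+r/2}\|T\|\le2^{r^3/4}\|T\|$. ■

**Lemma 12** *Let $T$ have order $r\ge3$. There are distinct $u,v\in\{1,\dots,r-1\}$, a $(u,v)$-contraction $J$, and an operator $M$ on $E_v$ with $\|M\|\le1$, such that*

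$$\langle M\circ_{\{v\}}J,T\rangle\ge2^{-r^4/4}\|T\|.$$

**Proof** We may assume $T\ne0$. We use induction on $r$, allowing factors of arbitrary dimensions.

Apply Lemma 11. Since $\|T\|^2=\sum_A\langle T^A,T\rangle$, some $A$ with $M_A\ne0$ satisfies

$$\langle T^A,T\rangle\ge2^{-r^3/4}\|M_A\|\,\|T\|.$$

Let $B$ be whichever of $A$ and $A^c$ does not contain $r$. Normalizing $M_A$ or $M_A'$ gives an operator $M_0$ on $E_B$ such that

$$\|M_0\|=1,\qquad\langle M_0J_B,T_B\rangle\ge2^{-r^3/4}\|T\|.\tag{10}$$

The set $B$ separates $1$ and $2$ and omits $r$, so $1\le|B|\le r-2$. If $|B|=1$, then (10) is the assertion with $\{u,v\}=\{1,2\}$. This covers the base case $r=3$.

Suppose that $|B|\ge2$. Define a tensor $T'$ on the factors in $B$ and one additional last factor $E_*=E_B$, by $T'_B=T_BJ_B^T$. Its order is between $3$ and $r-1$. By (10), $\|T'\|\ge2^{-r^3/4}\|T\|$.

The induction hypothesis for $T'$ provides $u,v\in B$, a $(u,v)$-contraction $J'$ and an operator $M$. Define a tensor $J''$ of order $r$ by $J''_B=J'_BJ_B$. Then

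$$\langle M\circ_{\{v\}}J'',T\rangle=\langle M\circ_{\{v\}}J',T'\rangle\ge2^{-\{(r-1)^4+r^3\}/4}\|T\|\ge2^{-r^4/4}\|T\|.$$

It remains to check that $J''$ is a $(u,v)$-contraction. Let $F$ separate $u$ and $v$. Replacing $F$ by its complement if needed, assume that $F$ omits the element of $\{1,2\}\setminus B$. The matrix $J''_F$ is the composition

$$E_{B\setminus F}\otimes E_{(B\cup F)^c}\ \longrightarrow\ E_{B\setminus F}\otimes E_*\otimes E_{F\setminus B}\ \longrightarrow\ E_{B\cap F}\otimes E_{F\setminus B}.$$

The first map is $I\otimes J_{B\cup F}$ and the second is $J'_{B\cap F}\otimes I$. The set $B\cup F$ separates $1$ and $2$, and $B\cap F$ separates $u$ and $v$. Both maps therefore have operator norm at most one. ■

The last auxiliary lemma is the fourth moment case of the iterated noncommutative Khintchine inequality (Haagerup and Pisier, 1993).

**Lemma 13** *Let $S$ have order $r$, and let $u\ne v$. Contract the other $r-2$ factors with independent standard Gaussian vectors, and call the resulting matrix $S(g):E_u\to E_v$. Then*

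$$\mathbb E\|S(g)\|_{S_4}^4\le3^{r-2}\max_{A:\,v\in A,\,u\notin A}\|S_A\|_{S_4}^4.$$

**Proof** For matrices $N_a$ and independent standard normal variables $g_a$, Wick's formula gives

$$\mathbb E\Big\|\sum_ag_aN_a\Big\|_{S_4}^4=\Big\|\sum_aN_aN_a^T\Big\|^2+\Big\|\sum_aN_a^TN_a\Big\|^2+\sum_{a,b}\operatorname{Tr}\{(N_aN_b^T)^2\}.$$

The last term is at most $\sum_{a,b}\|N_aN_b^T\|^2$, which equals the second term. The first two terms are the fourth powers of the $S_4$ norms obtained by adjoining the index $a$ to the columns and to the rows, respectively. Apply this bound to one Gaussian vector at a time. ■

#### A.2.2. Proof of Theorem 2

**Proof** The case $r=2$ is Jensen's inequality. Let $r\ge3$, $p=r-2$ and $T=\mathbb E\nabla^rf(G)$. Take $u,v,J,M$ from Lemma 12.

By the singular value decomposition, $M=M_1M_2$ with $\|M_1M_1^T\|\le1$ and $\|M_2^TM_2\|\le1$. Put $S=M_2\circ_{\{v\}}J$ and $N=M_2^TM_2$. If $v\in A$ and $u\notin A$, then

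$$\|S_A\|_{S_4}^2=\|J_A^T(N\otimes I)J_A\|\le\|(N\otimes I)J_A\|=\|NJ_{\{v\}}\|\le1.$$

The middle equality holds because the two matrices have the same entries. Lemma 13 now gives $\mathbb E\|S(g)\|_{S_4}^4\le3^p$.

Let $g_1,\dots,g_p$ be the Gaussian vectors in $S(g)$. Realize $G$ as $p^{-1/2}(g_1+\dots+g_p)$, and put $H=\nabla^2f(G)\succeq0$. Integrating by parts once in each $g_i$, and using the symmetry of $T$, we get

$$\langle M\circ_{\{v\}}J,T\rangle=p^{p/2}\,\mathbb E\operatorname{Tr}\{S(g)^TM_1^TH^{1/2}H^{1/2}\}.$$

Apply Hölder's inequality with exponents $4,2,4$, first for Schatten norms and then for expectations. The last expectation is at most

$$\big(\mathbb E\|S(g)\|_{S_4}^4\big)^{1/4}\big(\mathbb E\|M_1^TH^{1/2}\|^2\big)^{1/2}\big(\mathbb E\|H\|^2\big)^{1/4}.$$

Since $M_1$ is deterministic, $\mathbb E\|M_1^TH^{1/2}\|^2=\langle M_1M_1^T,\mathbb EH\rangle\le\|\mathbb EH\|$. Lemma 12 therefore yields

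$$\|T\|^2\le2^{r^4/2}p^p3^{p/2}\,\|\mathbb EH\|\,(\mathbb E\|H\|^2)^{1/2}.$$

The constant is at most $2^{r^4}$. ■

### A.3. Proof of Lemma 3

**Proof** We use the notation of Section 2.2 and put $K=L^{1/5}$ once $L\ge1$ has been checked.

*Step 1. Choice of a sample size.* Pinsker's inequality gives $D(n)\ge1/2$. By Lemma 1, $nq(n)\ge1$. Since $q\le R^2$, we have $nR^2\ge1$, so $L\ge1$. Also $q(t)/q(n)<e^L$ for all $t$.

It follows that some $t=4^jn$, with $0\le j\le\lfloor L/K\rfloor$, satisfies $q(4t)\le e^Kq(t)$. Apply the mean value theorem to $\log q$ as a function of $\log t$. It gives $t_*\in[t,2t]$ with

$$t_*q'(t_*)\le2Kq(t_*),\qquad q(2t_*)\le e^Kq(t_*),\qquad n\le t_*\le2\cdot4^{L/K}n.$$

Until the end of the proof, replace $\theta$ by $\sqrt{t_*}\,\theta$. Let $Y=\theta+G$ and $Y'=\theta+G'$, with independent standard Gaussian noises. Write $\varphi$ for the log likelihood ratio of one such observation, and put $m=\nabla\varphi$ and $\Sigma=\nabla^2\varphi$. With $Q=\mathbb E\|m(Y)\|^2=t_*q(t_*)$, we have

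$$Q\ge1,\qquad\mathbb E\|\Sigma(Y)\|^2\le2KQ,\qquad\mathrm I(Y;Y')\le e^KQ,\tag{11}$$

where $\mathrm I$ is the mutual information. To see the last bound, note that $Y+Y'$ is sufficient. The divergence of $(Y,Y')$ from the null is therefore $D(2t_*)$, and

$$\mathrm I(Y;Y')=D(2t_*)-2D(t_*)\le t_*q(2t_*).$$

*Step 2. The two observations give correlated posterior moments.* Define

$$b_r=\mathbb E\big\|\mathbb E[\nabla^r\varphi(\theta+G)\mid\theta]\big\|^2.$$

All derivatives of $\varphi$ of positive order are bounded, because $\pi$ has finite support. Applying (5) conditionally on $\theta$ to the entries of $m$ and $\Sigma$ gives

$$Q=\sum_{r\ge1}\frac{b_r}{(r-1)!},\qquad\mathbb E\|\Sigma(Y)\|^2=\sum_{r\ge1}(r-1)\frac{b_r}{(r-1)!}.$$

By (11), the terms with $r-1>4K$ contribute at most $Q/2$ to the first sum.

Apply Theorem 2 to $\varphi(\theta+\cdot)$, and then the Cauchy–Schwarz inequality over $\theta$. This gives $b_r\le2^{r^4}\sqrt{2KQb_2}$ for $r\ge2$. Hence

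$$Q/2\le b_1+2\cdot2^{(5K)^4}\sqrt{2KQb_2}.$$

Since $Y$ and $Y'$ are conditionally independent and identically distributed, we conclude that

$$\mathbb E\langle m(Y),m(Y')\rangle+\mathbb E\langle\Sigma(Y),\Sigma(Y')\rangle=b_1+b_2\ge e^{-CK^4}Q.\tag{12}$$

*Step 3. A random quadratic form.* Draw $\tilde\theta$ from the posterior given $Y$, conditionally independently of $(\theta,Y')$. Then $\tilde\theta\sim\pi$. Data processing gives $\mathrm I(\tilde\theta;Y')\le e^KQ$. Moreover,

$$\mathbb E[\tilde\theta\tilde\theta^T\mid Y,Y']=\Sigma(Y)+m(Y)m(Y)^T.\tag{13}$$

Let $\Delta_1$ be the projection onto the span of $m(Y')$. Split $\Sigma(Y')=\Delta_2+\Sigma^+$ spectrally, where $\Delta_2$ carries the eigenvalues that are at most one. Let $\Delta_3$ be the projection onto the range of $\Sigma^+$. Put

$$\Delta=\tfrac12(\Delta_1+\Delta_2+\Delta_3),\qquad a=\mathbb E\,\tilde\theta^T\Delta\tilde\theta.$$

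The matrix $\Delta$ is a function of $Y'$. Since $\Delta_2+\Delta_3$ is $\Sigma(Y')$ with its eigenvalues capped at one, we have $0\preceq\Delta\preceq I$ and $\mathbb E\|\Delta\|^2\le(1+2KQ)/2\le2KQ$.

By (13) and the Cauchy–Schwarz inequality,

$$b_1=\mathbb E\langle\Delta_1m(Y),m(Y')\rangle\le\sqrt{2aQ},\qquad\mathbb E\langle\Sigma(Y),\Delta_2\rangle\le2a.$$

Given $(\theta,Y')$, the vector $G$ is standard Gaussian. Integration by parts and (13) give

$$\mathbb E\langle\Sigma(Y),\Sigma^+\rangle=\mathbb E\langle m(Y),\Sigma^+G\rangle=\mathbb E\langle\Delta_3m(Y),\Sigma^+G\rangle\le\sqrt{2a\cdot2KQ}.$$

Thus $b_1+b_2\le2a+4\sqrt{KaQ}$, and (12) implies $a\ge e^{-CK^4}Q$. Since $Q\ge1$, we may choose $\lambda_0=e^{CK^4}$, with a larger absolute constant, so that

$$\lambda_0a\ge\mathbb E\|\Delta\|^2+2\,\mathrm I(\tilde\theta;\Delta)+4.\tag{14}$$

*Step 4. A fixed quadratic form.* Put $F(\theta,\Delta)=\lambda_0\theta^T\Delta\theta-\|\Delta\|^2$. The Donsker–Varadhan inequality and (14) give

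$$\log\mathbb E_\Delta\int e^{F(\theta,\Delta)/2}\,\pi(d\theta)\ge\tfrac12\mathbb EF(\tilde\theta,\Delta)-\mathrm I(\tilde\theta;\Delta)\ge2.$$

Fix a value of $\Delta$ for which the inner integral is at least $e^2$. If $\pi(F\ge j)<e^{-j}$ for every integer $j\ge1$, that integral would be at most

$$\sum_{j\ge0}e^{(j+1)/2-j}=\frac{e^{1/2}}{1-e^{-1/2}}<e^2.$$

Hence $\pi(F\ge j)\ge e^{-j}$ for some $j\ge1$. With $w=j+\|\Delta\|^2$, we obtain $\pi(\lambda_0\theta^T\Delta\theta\ge w)\ge e^{-w}$.

Undoing the rescaling replaces $\lambda_0$ by $\lambda_0t_*$. Since $K^4=L/K=L^{4/5}$, we have $\lambda_0t_*\le n\exp(C_0L^{4/5})$. This proves (6). ■

### A.4. Proof of Lemma 4

**Proof** By rescaling, assume $\lambda=1$ and $R\ge1$. Put $h=1+\lceil\log_2(4R^2)\rceil$. Let $\Theta_0\subset\Theta$ be a finite net of radius $1/(8\sqrt h)$.

A *type* is a pair $\tau=(a,j)\in\{0,\dots,h-1\}^2$. We associate with it the numbers

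$$w_\tau=2^a,\qquad k_\tau=4^jw_\tau,\qquad\beta_\tau=\frac{\sqrt{k_\tau w_\tau}}{8h}.$$

Say that $(\tau,V)$ *captures* $\theta$ if $\dim V\le k_\tau$ and $\|P_V\theta\|^2\ge\beta_\tau$.

*Step 1. From quadratic forms to subspaces.* Let $\pi$ be a prior on $\Theta_0$, with $w$ and $\Delta$ as in (6). Necessarily $w\le R^2$, so there is $a\le h-1$ with $w\le2^a<2w$.

The $i$th largest eigenvalue of $\Delta$ is at most $\min\{1,\sqrt{2^a/i}\}$. Let $P_j$ project onto its first $4^j2^a$ eigenvectors. Then

$$\Delta\preceq\sum_{j=0}^{h-1}2^{1-j}P_j+2^{1-h}I,\qquad2^{1-h}R^2\le\tfrac14.$$

If $\theta^T\Delta\theta\ge w$, it follows that $\sum_j2^{1-j}\|P_j\theta\|^2\ge2^a/4$. Therefore $\|P_j\theta\|^2\ge\beta_{(a,j)}$ for some $j$. Hence some pair $(\tau,V)$ captures a set of prior mass at least $e^{-w_\tau}/h$.

*Step 2. A distribution over subspaces.* Consider the game in which one player chooses $\theta\in\Theta_0$, the other chooses $(\tau,V)$, and the payoff is

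$$he^{w_\tau}\,\mathbf 1\{(\tau,V)\text{ captures }\theta\}.$$

There are only finitely many distinct payoff vectors. By Step 1 and the minimax theorem, some finitely supported distribution $\nu$ over pairs has expected payoff at least one at every $\theta\in\Theta_0$.

There are $h^2$ types. Thus each $\theta$ has a type $\tau$ such that the conditional distribution $\nu_\tau$ of $V$ captures it with probability at least $p_\tau=e^{-w_\tau}/h^3$. Let $\Theta_\tau$ be the set of points of $\Theta_0$ with this property.

*Step 3. Sampling the subspaces.* Fix a type with $\Theta_\tau\ne\emptyset$. Let $\psi$ equal zero below $\beta_\tau/2$, equal one above $\beta_\tau$, and be linear in between. Draw $V_1,\dots,V_N$ independently from $\nu_\tau$, and let $\varepsilon_i$ be independent random signs. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991) give

$$\begin{aligned}
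\mathbb E\sup_{\theta\in\Theta_\tau}\Big\{\mathbb E\psi(\|P_V\theta\|^2)-\frac1N\sum_i\psi(\|P_{V_i}\theta\|^2)\Big\}
&\le\frac4{\beta_\tau N}\,\mathbb E\sup_{\theta\in\Theta_\tau}\theta^T\Big(\sum_i\varepsilon_iP_{V_i}\Big)\theta\\
&\le\frac{4R^2\sqrt{Nk_\tau}}{\beta_\tau N}\le\frac{32hR^2}{\sqrt N}.
\end{aligned}$$

The second line uses $\mathbb E\|\sum_i\varepsilon_iP_{V_i}\|^2\le Nk_\tau$.

For $N=N_\tau=\lceil(64hR^2/p_\tau)^2\rceil$, the bound is at most $p_\tau/2$. On the other hand, $\mathbb E\psi(\|P_V\theta\|^2)\ge p_\tau$ on $\Theta_\tau$. Hence there is a realization in which every $\theta\in\Theta_\tau$ satisfies $\|P_{V_i}\theta\|^2>\beta_\tau/2$ for some $i$.

*Step 4. Ordering the library.* List all selected subspaces in increasing order of $w_\tau$. Since $\log N_\tau\le2w_\tau+Ch$, a subspace of type $\tau$ receives an index $i$ with $\ell_i\le Chw_\tau$. As $k_\tau\ge w_\tau$, its cost satisfies

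$$c_i\le Ch\sqrt{k_\tau w_\tau}\le Ch^2\beta_\tau.$$

The radius of the net is at most $\frac12\sqrt{\beta_\tau/2}$ for every type. Thus every $\theta\in\Theta$ has a listed subspace, of some type $\tau$, with $\|P_{V_i}\theta\|^2\ge\beta_\tau/8$. Therefore $\Gamma(\Theta)\le Ch^2$. ■

### A.5. Proof of Theorem 5

**Proof** Suppose that $\mathrm{risk}_n(\Theta)\le1/2$. Then the mixture under any prior on $\Theta$ is at total variation distance at least $1/2$ from the null. For a finitely supported prior, the projection of $X$ onto the span of the support is sufficient, so Lemma 3 applies.

The number $\lambda=n\exp(C_0L^{4/5})$ does not depend on the prior. Since $\log(e\lambda R^2)\le CL$, Lemma 4 gives

$$\Gamma(\Theta)\le CL^2n\exp(C_0L^{4/5})\le n\exp(C_1L^{4/5}).$$

This is the assertion. ■

### A.6. Proofs for Section 4

**Proof of Theorem 6** Put $k_i=\dim V_i$. We use the bound $\mathbb P(\chi_k^2-k>2\sqrt{kx}+2x)\le e^{-x}$ of Laurent and Massart (2000), with $x=2\ell_i$. The type I error is at most $\sum_ie^{-2\ell_i}<1/4$.

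Under $\theta$, the $i$th centered statistic has mean $\mu=n\|P_{V_i}\theta\|^2$ and variance $2k_i+4\mu$. Recall that $c_i\ge1$ and $k_i\le c_i^2$. If $\mu\ge32c_i$, Chebyshev's inequality bounds the type II error by $(2k_i+4\mu)/(\mu-4c_i)^2<1/4$.

For compact $\Theta$ not containing zero, the span of a sufficiently fine finite net shows that $\Gamma(\Theta)<\infty$. Letting $n$ decrease to $n^\dagger$ in Theorem 5 completes the proof of (4). ■

**Proof of Corollary 7** Apply Theorems 5 and 6 to each nonempty $\mathcal E_\delta$ and take infima over $\delta$. The statement about exponents follows because both changes of sample size are continuous, increasing and of the form $n^{1+o(1)}$. ■

**Proof of Corollary 8** For a projection $P$ of rank $k$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives

$$\mathbb P\big\{\big|\|P\xi\|^2-k\big|>C_b'(\sqrt{kx}+x)\big\}\le2e^{-x}.$$

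Take $x=3\ell_i$, and replace the threshold $4c_i$ in (7) by $3C_b'c_i$. The type I error is then below $1/4$.

At sample size $n'$, the centered statistic has mean $\mu=n'\|P_{V_i}\theta\|^2$ and variance at most $8\mu+C_b''k_i$. By Chebyshev's inequality, a sufficiently large multiple of $\Gamma(\Theta)$, depending only on $b$, is an adequate sample size. Theorem 5 bounds $\Gamma(\Theta)$. ■

### A.7. Proofs for Section 5

**Proof of Proposition 9** The rows of $\theta\in\mathcal E$ satisfy $\sum_j\|\theta_{j\cdot}\|\le1$. For $\theta\in\Theta$, this gives $\max_j\|\theta_{j\cdot}\|\ge\|\theta\|^2\ge1/4$. The library of the $k$ row spaces therefore yields $\Gamma(\Theta)\le C\sqrt{k\log k}$.

Let $\pi$ choose one row uniformly and fill it with independent entries $\pm k^{-1/2}$. The chi-square divergence of the mixture from the null is

$$\frac{\cosh^k(n/k)-1}{k}\le\frac{e^{n^2/(2k)}}k.$$

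This tends to zero at $n=\sqrt{k\log k}$. Together with Theorem 6, it proves the first assertion.

Next, let $\eta$ be a random matrix with one entry $\pm\sqrt k$ in each row and zeros elsewhere, with independent uniform positions and signs. Viewed as a vector, it has covariance $I$, and $|\langle\eta,\theta\rangle|\le1$ on $\mathcal E$. If $\mathcal E$ contains the ball of radius $1/2$ in $V$, then $\|P_V\eta\|\le2$. Hence $\dim V=\mathbb E\|P_V\eta\|^2\le4$.

Finally, $\mathbb E_\pi\|P_V\theta\|^2\le\min\{1,\dim V/k^2\}\le\sqrt{\dim V}/k$ for every subspace $V$. This proves the last assertion. ■

**Proof of Proposition 10** Put $h=\sum_{i\le d}1/i$ and $T=\sum_ii^{-1/2}(nX_i^2-1)$. Under the null, $T$ has mean zero and variance $2h$. On $\Theta_d$, it has mean $nh$ and variance at most $2h+12n$. Take $n=10/\sqrt h$ and reject when $T>5\sqrt h$. By Chebyshev's inequality, the total error is at most $4/25+o(1)$. This proves the first bound.

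For the second, let $\theta=\Lambda\varepsilon$, where $\Lambda=\operatorname{diag}(i^{-1/4})$ and $\varepsilon$ has independent random signs. Let $P$ be a projection of rank $k$. The eigenvalues $\mu_j$ of $P\Lambda^2P$ lie in $[0,1]$, and their sum is at most $\sum_{i\le k}i^{-1/2}\le2\sqrt k$. Therefore

$$\mathbb Ee^{\|P\theta\|^2/4}=\mathbb Ee^{\langle G,P\theta\rangle/\sqrt2}\le\mathbb Ee^{\|\Lambda PG\|^2/4}=\prod_j(1-\mu_j/2)^{-1/2}\le e^{\sqrt k}.$$

For any library, Markov's inequality gives $\mathbb P(\|P_{V_i}\theta\|^2>8c_i)\le e^{-2\ell_i}$. These probabilities sum to less than one. Hence some $\theta\in\Theta_d$ satisfies $\|P_{V_i}\theta\|^2\le8c_i$ for all $i$, and $\Gamma(\Theta_d)\ge1/8$. ■
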